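\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{The Limits of Metric Axioms in Clustering:\\ Justified Representation Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kellerhals and Peters (NeurIPS'24) turn any axiom for approval elections into an axiom for clustering by imposing it at every distance threshold. They show that the weak axiom of justified representation (JR) already yields strong fairness guarantees. We prove that, for deviations to a single center, no other axiom does better. Consider any anonymous and neutral axiom whose metric version is always satisfiable and implies some constant approximation to proportional fairness. Then every deviation that metric JR permits also occurs under this axiom. This gives the exact limits of the approach. For instance, the best factor for the transferable core with groups of size $\gamma\frac nk$ is $\max_{J\in\mathbb N^+}\frac{\gamma+J^2}{\gamma+J^2-2J}\approx\frac{\sqrt\gamma}{\sqrt\gamma-1}$. We further show that the factor $1+\sqrt2$ for proportional fairness is optimal among all rules that only compare distances. Finally, for the $q$-core with all $q$ at once, the optimal factor for such rules is $3$, and no rule of any kind achieves $2.658$.
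\end{abstract}

\section{Axioms for fair clustering}

In proportional clustering, $k$ centers are chosen for $n$ agents in a metric space, and any $\frac nk$ agents have a claim to one center. \citet{CFL19} measure how well an outcome meets these claims by the factor by which such a group could shorten all of its distances by moving to another candidate. Their \textsc{greedy capture} algorithm keeps this factor at $1+\sqrt2$, which is still the best known guarantee in general. \citet{LLS21} measure the total distance of the group instead, and \citet{EM25} the distance to the $q$-th closest center.

\citet{KP24} obtain guarantees for all of these notions from one construction. For each radius $y$, let every agent approve the candidates within distance $y$. Given an axiom $\Pi$ for approval elections, an outcome satisfies the \emph{metric axiom} m$\Pi$ if it satisfies $\Pi$ for every $y$. They prove that mJR, the metric version of justified representation, implies $(1+\sqrt2)$-proportional fairness and the $(\gamma,\frac{2\gamma}{\gamma-1})$-transferable core. The stronger mPJR implies the $5$-$q$-core for every $q$.

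The construction accepts any axiom, and JR is among the weakest in use. It is therefore natural to look for better guarantees by inserting a stronger one. Some axioms are too strong, since their metric versions cannot always be satisfied \citep{ALMV24}. Others, such as PJR+, remain satisfiable \citep{HVE26}, and one could design many more. We ask what the best possible choice of $\Pi$ achieves.

\paragraph{Our contributions.}
Our main result (Section~\ref{sec:single}) is that JR is a best choice for every fairness notion that is defined by the distances of a group deviating to one center. We consider all anonymous and neutral axioms $\Pi$ for which m$\Pi$ is always satisfiable and implies $\alpha_0$-proportional fairness for some finite $\alpha_0$. We assume nothing else about the form of $\Pi$. For every deviation from an mJR outcome, we construct a deviation from an m$\Pi$ outcome with the same group size, relative to $\frac nk$, and the same distribution of old and new distances. The reason is that an axiom sees one radius at a time. At each radius, it has to accept our outcome because of a different instance, in which rejecting it would rule out any bounded guarantee.

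We then compute the resulting optimal factors for every group size $\gamma\frac nk$, both for proportional fairness and for the transferable core. The latter factor is $1+\Theta(1/\sqrt\gamma)$ as $\gamma$ grows, whereas the bound of \citet{KP24} always exceeds $2$.

In Section~\ref{sec:comparison} we drop all assumptions on the axiom and consider arbitrary randomized rules that know the order of all pairwise distances. No such rule improves on $1+\sqrt2$. Any progress on the upper bound of \citet{CFL19} must thus use the numerical values of the distances.

Section~\ref{sec:multi} treats outcomes that are in the $\alpha$-$q$-core for all $q$ at once. For rules that compare distances, the optimal $\alpha$ is $3$. We also show that for $\alpha\le2.658$ such outcomes need not exist, even on the line. To our knowledge, the best previous lower bound was $2.1508$, inherited from $q=1$ \citep{CDO26a}. Since $2.658>1+\sqrt2$, serving all $q$ is strictly harder than proportional fairness. Table~\ref{tab:results} collects the bounds.

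\begin{table}[t]
\centering\small
\begin{tabular}{lcccl}
\toprule
Notion & Previous & Attained & Lower bound & Lower bound applies to\\
\midrule
$\alpha$-proportional fairness & $1+\sqrt2$ & $1+\sqrt2$ & $1+\sqrt2$ & comparison-based rules\\
$(\gamma,\alpha)$-proportional fairness & -- & $\pi(\gamma)$ & $\pi(\gamma)$ & symmetric sound axioms\\
$(\gamma,\alpha)$-transferable core & $\frac{2\gamma}{\gamma-1}$ & $\tau(\gamma)$ & $\tau(\gamma)$ & symmetric sound axioms\\
$\alpha$-$q$-core for all $q$ & $5$ & $3$ & $3$ & comparison-based rules\\
 & & & $2.658$ & all rules\\
\bottomrule
\end{tabular}
\caption{Bounds on $\alpha$. ``Previous'' lists the guarantees of \citet{KP24}. The functions $\pi$ and $\tau$ are defined in Section~\ref{ssec:exact}. The first three guarantees are attained by mJR, and the fourth by \textsc{expanding approvals}.}
\label{tab:results}
\end{table}

\paragraph{Related work.}
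\emph{Lower bounds} for proportional fairness began with the bound of $2$ by \citet{CFL19}, which \citet{CDO26a} raised to $2.1508$. If every agent is also a candidate, then $2$ is attainable \citep{CDO26b}. \citet{LLS21} give bounds for the transferable core. For individual fairness, the factor $2$ implied by mJR is already known to be optimal \citep{JKL20}, so we do not discuss this notion.

\emph{Metric axioms} adapt the rank-based axioms of \citet{BP23}, and JR is due to \citet{ABC17}. \citet{ALMV24} independently defined a notion equivalent to mPJR. \citet{HVE26} introduced mPJR+ and studied how to verify such axioms. These works examine particular axioms. We are not aware of earlier results on the whole class.

\emph{Limited information} was studied by \citet{KKK24}. If only each agent's ranking of the candidates is known, they prove a lower bound of $2+\sqrt5$ for proportional fairness, which \citet{KP26} match. Our rules know more, as they may compare any two distances. A similar model, with a known total order of the edge weights, was considered for matchings by \citet{AZ19}.

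\paragraph{Model and notation.}
An \emph{instance} consists of a set $N$ of $n$ agents, a finite set $C$ of candidates, a pseudometric $d$ on $N\cup C$, and a positive integer $k\le|C|$. We call $\frac nk$ the \emph{quota}. An \emph{outcome} is a set $W\subseteq C$ of exactly $k$ \emph{centers}. Smaller sets can be filled up without harming JR or any fairness notion below. We write $d^q(i,W)$ for the $q$-th smallest distance from $i$ to a member of $W$, and $d(i,W)=d^1(i,W)$. A graph with edge lengths stands for its shortest-path metric. Throughout, $\sigma=1+\sqrt2$, so $\sigma^2=2\sigma+1$.

\section{Deviations to a single center}
\label{sec:single}

We begin with the two fairness notions of this section. The first is that of \citet{CFL19}, with an added parameter for the group size. The second is due to \citet{LLS21}.

\begin{definition}
Let $\gamma,\alpha\ge1$. An outcome $W$ is \emph{$(\gamma,\alpha)$-proportionally fair} if, for every $c\notin W$, every group $N'\subseteq N$ with $|N'|\ge\gamma\frac nk$ has a member $i$ with $d(i,W)\le\alpha\,d(i,c)$. For $\gamma=1$ we say \emph{$\alpha$-proportionally fair}. The outcome is in the \emph{$(\gamma,\alpha)$-transferable core} if all such $c$ and $N'$ satisfy $\sum_{i\in N'}d(i,W)\le\alpha\sum_{i\in N'}d(i,c)$.
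\end{definition}

\subsection{Metric axioms and patterns}

An \emph{approval profile} $A$ gives a possibly empty set $A_i\subseteq C$ for each agent. An \emph{axiom} $\Pi$ specifies, for every profile and every $k$, which $k$-element subsets of $C$ it \emph{accepts}. An instance and a radius $y\ge0$ define the profile $A^y$ with $A^y_i=\{c\in C: d(i,c)\le y\}$. Following \citet{KP24}, an outcome satisfies m$\Pi$ if $\Pi$ accepts it in $A^y$ for all $y\ge0$. In particular, $W$ satisfies mJR if and only if
\begin{equation}
\label{eq:mjr}
|\{i\in N: d(i,c)\le y<d(i,W)\}|<\tfrac nk\qquad\text{for all }c\in C\text{ and }y\ge0.
\end{equation}

\begin{definition}
An axiom $\Pi$ is \emph{symmetric} if acceptance is preserved under renaming agents and candidates. It is \emph{sound} if every instance has an outcome satisfying m$\Pi$, and there is a constant $\alpha_0\ge1$ such that all outcomes satisfying m$\Pi$ are $\alpha_0$-proportionally fair.
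\end{definition}

Every instance has an mJR outcome, and every mJR outcome is $\sigma$-proportionally fair \citep{KP24}. Hence JR is sound, and so is every strengthening of JR whose metric version is always satisfiable. A sound axiom need not imply JR, however.

Both fairness notions look only at the pairs $(d(i,c),d(i,W))$ in the deviating group. The next definition records what mJR says about these pairs.

\begin{definition}
For $T\in\mathbb N^+$, a \emph{$T$-pattern} of size $s\ge1$ is a list $(a_1,b_1),\dots,(a_s,b_s)$ of pairs of nonnegative reals such that
\begin{itemize}
\item[(P1)] $b_i\le a_i+a_j+b_j$ for all $i,j\in[s]$, and
\item[(P2)] for every $y\ge0$, at most $T-1$ indices $i$ satisfy $a_i\le y<b_i$.
\end{itemize}
An outcome $W$ of an instance with quota $T$ \emph{exhibits} the pattern if there are a candidate $c\notin W$ and distinct agents $v_1,\dots,v_s$ with $d(v_i,c)=a_i$ and $d(v_i,W)=b_i$ for all $i$.
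\end{definition}

\begin{observation}
\label{obs:pattern}
Let $W$ satisfy mJR, let $c\notin W$, and let $\emptyset\ne N'\subseteq N$. The list that contains $k$ copies of $(d(i,c),d(i,W))$ for each $i\in N'$ is an $n$-pattern.
\end{observation}
\begin{proof}
The triangle inequality gives $d(i,W)\le d(i,c)+d(j,c)+d(j,W)$, which is (P1). Multiplying \eqref{eq:mjr} by $k$ gives (P2).
\end{proof}

The copies only serve to make the quota an integer. A group of size $\gamma\frac nk$ becomes a $T$-pattern of size $\gamma T$, where $T=n$.

\subsection{No axiom improves on mJR}

We now prove a converse that holds for all symmetric sound axioms.

\begin{theorem}
\label{thm:main}
Let $\Pi$ be a symmetric and sound axiom. Then every $T$-pattern is exhibited, in some instance, by an outcome that satisfies m$\Pi$.
\end{theorem}

By Observation~\ref{obs:pattern}, every deviation from an mJR outcome therefore reappears under m$\Pi$, with the same group size in units of the quota and the same distribution of the pairs $(d(i,c),d(i,W))$. If a guarantee depends only on these data and follows from m$\Pi$, then it follows from mJR.

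The proof rests on a lemma that forces a sound axiom to accept certain candidates. Given a profile, call a group of agents a \emph{sponsor} of a candidate $z$ if it has at least $\frac nk$ members and
\begin{itemize}
\item[(a)] all members approve $z$, or
\item[(b)] no agent approves $z$, and all members have empty approval sets.
\end{itemize}
In case (a), the members may approve many other candidates. But the axiom cannot exclude that $z$ is much closer to them than the others. To exploit this, we refine the embedding of approval profiles into metrics used by \citet{HVE26}.

\begin{lemma}
\label{lem:force}
Let $\Pi$ be sound, let $A$ be a profile, and let $Z\subseteq C$ be a set of candidates that have pairwise disjoint sponsors $N_z$, $z\in Z$. Then $\Pi$ accepts in $A$ some outcome that contains $Z$.
\end{lemma}
\begin{proof}
Let $\rho=\frac1{2\alpha_0}$ and $L=2\alpha_0+1$. Split $N\cup C$ into blocks: one \emph{small} block $N_z\cup\{z\}$ for each $z\in Z$ of type (b), and one \emph{main} block with all remaining agents and candidates. If $c\in A_i$, then both $i$ and $c$ lie in the main block. Join every agent $i$ to every candidate $c$ by an edge of length
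\[
\begin{cases}
\rho & \text{if $c\in Z$ is of type (a) and $i\in N_c$,}\\
1 & \text{for all other pairs with $c\in A_i$,}\\
1+\rho & \text{if $c\notin A_i$ and both lie in the main block,}\\
2 & \text{if both lie in the same small block,}\\
L & \text{if they lie in different blocks.}
\end{cases}
\]
We check that every edge is a shortest path. A path that changes blocks has length at least $L$, which is the largest edge length. Each small block is a star. Within the main block, any other path from $i$ to $c$ has at least three edges and passes through an agent. As the sponsors are disjoint, this agent has at most one edge of length $\rho$. The path thus has length at least $1+2\rho$.

Consequently, the resulting instance has $A^1=A$. By soundness, it has an outcome $W$ satisfying m$\Pi$, and $\Pi$ accepts $W$ in $A$. Suppose that some $z\in Z$ is not in $W$. If $z$ is of type (a), then each $i\in N_z$ has $d(i,W)\ge1>\alpha_0\rho=\alpha_0d(i,z)$. If $z$ is of type (b), then each $i\in N_z$ has $d(i,W)=L>2\alpha_0=\alpha_0d(i,z)$. Both cases contradict $\alpha_0$-proportional fairness.
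\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(a_i,b_i)_{i\in[s]}$ be a $T$-pattern. We arrange agents $(i,t)$ in a grid with rows $i\in[s]$ and columns $t\in[T]$. There is a candidate $z_i$ for each row and a candidate $c_t$ for each column. Agent $(i,t)$ has an edge of length $a_i$ to $c_t$ and an edge of length $b_i$ to $z_i$. We add $T-1$ \emph{spare rows} of $T$ agents each. Every spare agent has an edge of length $R$ to every candidate, where $R$ exceeds all $a_i$ and $b_i$. Set $k=s+T-1$. Then the quota is $T$, and $|C|=k+1$. We claim that $W=C\setminus\{c_1\}$ has the required properties.

First, $W$ exhibits the pattern through $c_1$ and the first column. A path from $(i,1)$ to $c_1$ has to leave the set formed by row $i$ and $z_i$, and all edges leaving this set have length $a_i$ or $R$. Hence $d((i,1),c_1)=a_i$. Now follow a path from $(i,1)$ until it first meets $W$. Either it is the edge to $z_i$, or it uses an edge of length $R$, or it has the form $(i,1),c_1,(j,1),z_j$. In the last case its length is $a_i+a_j+b_j\ge b_i$ by (P1). Hence $d((i,1),W)=b_i$.

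Second, $W$ satisfies m$\Pi$. Fix $y\ge0$. All edges at $z_i$ have length at least $b_i$, so nobody approves $z_i$ in $A^y$ if $y<b_i$. We choose a sponsor for each $z_i$ as follows.
\begin{itemize}
\item If $b_i\le y$, then row $i$ is a sponsor of type (a).
\item If $y<b_i$ and $y<a_i$, then the agents of row $i$ approve nothing, so this row is a sponsor of type (b).
\item If $a_i\le y<b_i$, then $y<R$, so every spare row is a sponsor of type (b). By (P2), at most $T-1$ indices fall into this case, and each of them gets its own spare row.
\end{itemize}
These sponsors are disjoint. By Lemma~\ref{lem:force}, $\Pi$ accepts in $A^y$ an outcome containing $z_1,\dots,z_s$. Since $|C|=k+1$, this outcome is $C\setminus\{c_t\}$ for some $t$. Exchanging columns $1$ and $t$, together with $c_1$ and $c_t$, preserves all distances and therefore maps $A^y$ to itself. As $\Pi$ is symmetric, it also accepts $C\setminus\{c_1\}=W$.
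\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\small]
\node (a) at (0,2) {$(1,1)$};
\node (z1) at (1.7,2) {$z_1$};
\node (b) at (3.4,2) {$(1,2)$};
\node (c1) at (0,1) {$c_1$};
\node (c2) at (3.4,1) {$c_2$};
\node (e) at (0,0) {$(2,1)$};
\node (z2) at (1.7,0) {$z_2$};
\node (f) at (3.4,0) {$(2,2)$};
\draw (a) -- node[above] {$\sigma$} (z1) -- node[above] {$\sigma$} (b)
 -- node[right] {$1$} (c2) -- node[right] {$\sigma$} (f)
 -- node[above] {$\sigma^2$} (z2) -- node[above] {$\sigma^2$} (e)
 -- node[left] {$\sigma$} (c1) -- node[left] {$1$} (a);
\node (p1) at (5.2,1) {$z$};
\node (p2) at (6.3,1) {$v$};
\node (p3) at (7.7,1) {$h$};
\node (p4) at (9,1) {$v_0$};
\node (p5) at (10.3,1) {$h'$};
\node (p6) at (11.7,1) {$v'$};
\node (p7) at (12.8,1) {$z'$};
\draw (p1) -- node[above] {$1/\kappa$} (p2) -- node[above] {$1$} (p3)
 -- node[above] {$r$} (p4) -- node[above] {$r$} (p5)
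 -- node[above] {$1$} (p6) -- node[above] {$1/\kappa$} (p7);
\end{tikzpicture}
\caption{\emph{Left:} the grid of Example~\ref{ex:grid}, without its spare row. \emph{Right:} the instance of Theorem~\ref{thm:uncond} for $q=2$. The agents are $v,v_0,v'$, and each of $h,h'$ holds two candidates.}
\label{fig:examples}
\end{figure}

\begin{example}
\label{ex:grid}
The pairs $(1,\sigma)$ and $(\sigma,\sigma^2)$ form a $2$-pattern. Its grid, shown in Figure~\ref{fig:examples} (left), has $k=3$ and one spare row. The spare row sponsors $z_1$ for $y\in[1,\sigma)$ and $z_2$ for $y\in[\sigma,\sigma^2)$. In all other cases, $z_i$ is sponsored by row $i$. Hence $\{z_1,z_2,c_2\}$ satisfies m$\Pi$ for every symmetric sound $\Pi$, although both agents of the first column gain a factor of $\sigma$ by moving to $c_1$.
\end{example}

\subsection{Exact fairness bounds}
\label{ssec:exact}

It remains to find the worst patterns. Call a sequence of pairs of a pattern a \emph{chain} if, after renumbering, $a_1<b_1\le a_2<b_2\le\dots\le a_m<b_m$. The following is the usual greedy coloring of intervals.

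\begin{lemma}
\label{lem:chains}
The pairs with $a_i<b_i$ in a $T$-pattern can be partitioned into at most $T-1$ chains.
\end{lemma}
\begin{proof}
Start with $T-1$ empty chains and go through the pairs by increasing $a_i$. Append each pair to a chain that is empty or whose last pair has $b_j\le a_i$. If there is no such chain, then $T$ pairs satisfy $a_j\le a_i<b_j$, contrary to (P2).
\end{proof}

For $\gamma\ge1$, let $\pi(\gamma)$ be the solution $x>1$ of $x^{\lfloor\gamma\rfloor}=\frac{x+1}{x-1}$. It is unique, as the left side increases and the right side decreases. For example, $\pi(1)=1+\sqrt2$ and $\pi(2)\approx1.839$.

\begin{theorem}
\label{thm:pf}
Let $\gamma\ge1$. Every mJR outcome is $(\gamma,\pi(\gamma))$-proportionally fair. For every symmetric sound $\Pi$ and every $\alpha<\pi(\gamma)$, some m$\Pi$ outcome is not $(\gamma,\alpha)$-proportionally fair.
\end{theorem}
\begin{proof}
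Write $x=\pi(\gamma)$ and $g=\lfloor\gamma\rfloor$. If the first claim fails, then Observation~\ref{obs:pattern} yields a $T$-pattern of size at least $\gamma T$ with $b_i>xa_i$ for all $i$. By Lemma~\ref{lem:chains}, it contains a chain of $g+1$ pairs, which we number $1,\dots,g+1$. From $a_{j+1}\ge b_j>xa_j$ we get $a_{g+1}\ge x^{g-1}b_1$. With (P1), it follows that
\[
(x-1)x^{g-1}b_1\le(x-1)a_{g+1}<b_{g+1}-a_{g+1}\le a_1+b_1<\left(1+\tfrac1x\right)b_1 .
\]
Thus $x^g(x-1)<x+1$, a contradiction.

For the second claim, take $T-1$ copies of $(x^j,x^{j+1})$ for each $j=0,\dots,g$. Condition (P2) is immediate, and (P1) holds because $b_i-a_i\le x^g(x-1)=1+x\le a_j+b_j$. For large $T$, the size $(g+1)(T-1)$ is at least $\gamma T$. All pairs have ratio $x$, so Theorem~\ref{thm:main} gives the claim.
\end{proof}

\citet{JMW20} show that $(\gamma,1)$-proportionally fair outcomes exist for every $\gamma>16$, and \citet{KP24} ask for the best such constant. As $\pi(\gamma)>1$, no symmetric sound axiom implies this property for any $\gamma$.

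We turn to the transferable core. For $\gamma>1$, define
\[
\tau(\gamma)=\max_{J\in\mathbb N^+}\frac{\gamma+J^2}{\gamma+J^2-2J}.
\]
The maximum is attained where $J+\gamma/J$ is smallest, that is, for $J(J-1)\le\gamma\le J(J+1)$. So $\tau(\gamma)=\frac{\gamma+1}{\gamma-1}$ for $\gamma\le2$, and $\tau(\gamma)=1+\frac4\gamma$ for $2\le\gamma\le6$. In general $\tau(\gamma)\le\frac{\sqrt\gamma}{\sqrt\gamma-1}$, with equality if $\sqrt\gamma$ is an integer.

\begin{theorem}
\label{thm:tc}
Let $\gamma>1$. Every mJR outcome is in the $(\gamma,\tau(\gamma))$-transferable core. For every symmetric sound $\Pi$ and every $\alpha<\tau(\gamma)$, some m$\Pi$ outcome is not in the $(\gamma,\alpha)$-transferable core.
\end{theorem}
\begin{proof}
Let $\lambda=\tau(\gamma)-1>0$. The definition of $\tau$ gives
\begin{equation}
\label{eq:lambda}
2J-\lambda J(J-2)\le\lambda\gamma\qquad\text{for all }J\in\mathbb N^+.
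\end{equation}
By Observation~\ref{obs:pattern}, the first claim follows if every $T$-pattern of size $s\ge\gamma T$ has $\sum_ib_i\le(1+\lambda)\sum_ia_i$. If $\min_j(a_j+b_j)=0$, then (P1) gives $b_i\le a_i$ for all $i$. Otherwise, we scale the pattern so that this minimum is $2$. Then
\begin{equation}
\label{eq:scaled}
b_i-a_i\le2\le a_i+b_i\qquad\text{for all }i.
\end{equation}
Give pair $i$ the weight $w_i=(b_i-a_i)-\lambda(a_i-1)$. The inequality we need is equivalent to $\sum_iw_i\le\lambda s$. If $b_i\le a_i$, then $a_i\ge1$ by \eqref{eq:scaled}, and so $w_i\le0$. By Lemma~\ref{lem:chains}, it therefore suffices to show that every chain has weight at most $\lambda\gamma$.

Consider a chain with pairs $1,\dots,m$, and let $\delta_j=b_j-a_j\in(0,2]$. We have $a_j\ge a_1+\delta_1+\dots+\delta_{j-1}$, and $a_1-1\ge-\delta_1/2$ by \eqref{eq:scaled}. Therefore,
\begin{align*}
\sum_{j=1}^mw_j&\le\sum_{j=1}^m\delta_j-\lambda\sum_{j=1}^m(m-j)\delta_j+\frac{\lambda m\delta_1}2\\
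&=\Big(1-\frac{\lambda(m-2)}2\Big)\delta_1+\sum_{h=0}^{m-2}(1-\lambda h)\,\delta_{m-h}.
\end{align*}
Let $J$ be the largest integer in $[m]$ with $\lambda(J-2)\le1$. The coefficient of $\delta_1$ is at most $1-\lambda(J-2)/2$, which is positive. In the last sum, the coefficients with $h\le J-2$ are nonnegative, and all others are negative. We drop the negative terms and bound each remaining $\delta_j$ by $2$. With \eqref{eq:lambda}, this gives
\[
\sum_{j=1}^mw_j\le2-\lambda(J-2)+2(J-1)-\lambda(J-1)(J-2)=2J-\lambda J(J-2)\le\lambda\gamma .
\]

For the second claim, choose $J\in\mathbb N^+$ with $J(J-1)\le\gamma\le J(J+1)$, and note that $J\le\gamma$. Take $T-1$ copies of $(2j,2j+2)$ for each $j=0,\dots,J-1$, and add copies of $(1,1)$ until the size is $\lceil\gamma T\rceil$. The list satisfies (P2), and it satisfies \eqref{eq:scaled} and hence (P1). As $T\to\infty$,
\[
\frac{\sum_ib_i}{\sum_ia_i}\longrightarrow\frac{J(J+1)+\gamma-J}{J(J-1)+\gamma-J}=\tau(\gamma).
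\]
We apply Theorem~\ref{thm:main} with a sufficiently large $T$.
\end{proof}

\section{Rules that only compare distances}
\label{sec:comparison}

For proportional fairness itself, the barrier extends beyond axioms.

\begin{definition}
Two metrics $d,d'$ on $N\cup C$ have the same \emph{order type} if $d(u,v)\le d(u',v')$ is equivalent to $d'(u,v)\le d'(u',v')$ for all $u,v,u',v'\in N\cup C$. A rule is \emph{comparison-based} if its output, or its output distribution, depends on the metric only through its order type.
\end{definition}

The set of profiles $\{A^y:y\ge0\}$ is determined by the order type. So whenever m$\Pi$ is always satisfiable, returning the lexicographically first m$\Pi$ outcome is a comparison-based rule, even if $\Pi$ is neither symmetric nor sound. Comparison-based rules can do more than this. They see all radii together, and they may also compare distances between two agents or two candidates.

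\begin{theorem}
\label{thm:comparison}
Let $\alpha<1+\sqrt2$ and let $k$ be a multiple of $3$. For every randomized comparison-based rule, there is an instance with $k$ centers on which the outcome is $\alpha$-proportionally fair with probability at most $(2/3)^{k/6}$.
\end{theorem}

As in the lower bound of \citet{CFL19}, we use distant copies of a cyclic gadget with three agents and three candidates. The new ingredient is a single order type under which each of the three candidates can be bad.

\begin{lemma}
\label{lem:hexagon}
Let $\alpha<\sigma$. There are metrics $d'_1,d'_2,d'_3$ on agents $v_1,v_2,v_3$ and candidates $c_1,c_2,c_3$ that have the same order type, take values in $[1,6)$ on distinct points, and satisfy $d'_j(v_i,c_j)>\alpha\,d'_j(v_i,c_{j-1})$ for all $i\ne j$, where $c_0=c_3$.
\end{lemma}
\begin{proof}
Define $d_1,d_2,d_3$ by the following table, whose right half continues its left half.
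\[
\begin{array}{lccc@{\qquad\quad}lccc}
\toprule
\text{pair}&d_1&d_2&d_3&\text{pair}&d_1&d_2&d_3\\
\midrule
v_1c_1&1&1&1& c_1c_2,\ v_1v_3&\sigma&\sigma+1&\sigma+1\\
v_2c_2&1&\sigma&1& v_1v_2,\ c_2c_3&\sigma&2\sigma&\sigma+1\\
v_3c_3&1&\sigma&\sigma& v_2v_3&\sigma&2\sigma&\sigma+2\\
v_1c_2&\sigma-1&\sigma&\sigma& v_2c_1&\sigma+1&2\sigma&\sigma+2\\
v_2c_3&\sigma-1&\sigma&\sigma& c_1c_3&\sigma+1&2\sigma&2\sigma\\
v_3c_1&\sigma&\sigma&\sigma& v_3c_2&\sigma+1&2\sigma+1&\sigma+3\\
&&&& v_1c_3&\sigma+1&2\sigma+1&2\sigma+1\\
\bottomrule
\end{array}
\]
Each $d_j$ is the shortest-path metric of the six-cycle $c_1,v_1,c_2,v_2,c_3,v_3$ with one chord. The left half lists the edges of the cycle. The chord is $v_1v_3$ for $d_1$, $v_2c_1$ for $d_2$, and $v_2v_3$ for $d_3$, with the length shown in the table. For $i\ne j$, the ratio $d_j(v_i,c_j)/d_j(v_i,c_{j-1})$ is one of $\frac\sigma1$, $\frac{\sigma+1}{\sigma-1}$, and $\frac{2\sigma+1}\sigma$. All three equal $\sigma$.

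Let $d'_j=d_j+\eta(d_1+d_2+d_3)$ with $\eta>0$. As a sum of metrics, this is a metric. For small $\eta$, the ratios above still exceed $\alpha$, and all values lie in $[1,6)$ since $2\sigma+1<6$. Each of $d_1,d_2,d_3$ is nondecreasing along the table, so each $d'_j$ is as well. Two pairs are tied in $d'_j$ exactly if they are tied in all of $d_1,d_2,d_3$. Hence the order type of $d'_j$ does not depend on $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $k=3m$ and take $2m$ copies of the six points, so that the quota is $2$. Draw $j_1,\dots,j_{2m}\in\{1,2,3\}$ independently and uniformly. Copy $t$ gets the metric $10^t\,d'_{j_t}$, and points in different copies are at distance $10^{2m+1}$. The copies use disjoint ranges of distances, so by Lemma~\ref{lem:hexagon} the order type is the same for all draws. The outcome $W$ of the rule is thus independent of the $j_t$.

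Fix $W$. At most $\frac{3m}2$ copies contain two or more centers, so at least $\frac m2$ copies contain at most one. For each such copy $t$, choose $j$ such that the copy contains no center other than $c_j$. If $j_t=j$, then the two agents $v_i$ with $i\ne j$ are at least as far from $W$ as from $c_j$. Both gain a factor of more than $\alpha$ by moving to $c_{j-1}$. Hence $W$ is $\alpha$-proportionally fair with probability at most $(2/3)^{m/2}$. By averaging, the same bound holds for some fixed choice of the $j_t$.
\end{proof}

\section{Deviations to several centers}
\label{sec:multi}

We now consider the notion of \citet{EM25}, in which an agent cares about its $q$-th closest center. For $q=1$ it coincides with proportional fairness.

\begin{definition}
Let $q\le k$. An outcome $W$ is in the \emph{$\alpha$-$q$-core} if, for every $C'\subseteq C$ with $|C'|\ge q$, every group $N'\subseteq N$ with $|N'|\ge|C'|\frac nk$ has a member $i$ with $d^q(i,W)\le\alpha\,d^q(i,C')$.
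\end{definition}

\citet{KP24} obtain $\alpha=5$ for all $q$ with a single outcome. We ask how far this constant can be lowered.

\subsection{The bound for comparison-based rules}

Any bounded guarantee for $q=1$ forces a factor of $3$ for every larger $q$, even when all agents deviate together. The instance is of the kind used to show that stronger axioms such as EJR cannot be imposed at all thresholds \citep{BP23,ALMV24}.

\begin{theorem}
\label{thm:three}
Consider a comparison-based rule whose outcomes are always $\alpha_0$-proportionally fair, for some $\alpha_0\ge1$. For all $2\le q\le k$ and $\alpha<3$, there is an instance with a set $C'$ of $q$ candidates such that every outcome $W$ of the rule has $d^q(i,W)>\alpha\,d^q(i,C')$ for all $i\in N$.
\end{theorem}
\begin{proof}
Place the $q$ candidates of $C'$ at one point, and join $n=k$ agents to this point by edges of length $1$. Join each agent $i$ to a candidate $z_i$ of its own by an edge of length $\rho\in(0,1)$. The distances that occur are $0<\rho<1<1+\rho<2<2+\rho<2+2\rho$, so the order type does not depend on $\rho$. The quota is $1$. For $\rho<1/\alpha_0$, the only $\alpha_0$-proportionally fair outcome is $W=\{z_1,\dots,z_k\}$. The rule therefore returns $W$ for every $\rho$. Each agent has $d^q(i,W)=2+\rho$ and $d^q(i,C')=1$, and we choose $\rho>\alpha-2$.
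\end{proof}

In particular, no sound axiom implies a factor below $3$ for any $q\ge2$. To see that the theorem is tight, we analyze \textsc{expanding approvals} \citep{AL20,ALMV24}. Each agent starts with a budget of $\frac kn$, and the agent--candidate distances $y$ are processed in increasing order. As long as the agents within distance $y$ of some unchosen candidate hold a total budget of at least $1$, they pay exactly $1$ for it and it becomes a center. With fixed priority orders on candidates and payers, this rule is comparison-based. The averaging step below is familiar from work on priceable committees \citep{PS20,KLK25}.

\begin{proposition}
\label{prop:ea}
Every outcome of \textnormal{\textsc{expanding approvals}} is in the $3$-$q$-core for all $q\le k$.
\end{proposition}
\begin{proof}
Suppose that $N'$ and $C'$ witness a violation for the outcome $W$. For $j\in N'$, let $Q_j$ consist of $q$ candidates of $C'$ closest to $j$, and let $f_j=|Q_j\setminus W|$. Since $j$ improves, $f_j\ge1$. Let $x_j\ge0$ be $\frac kn$ minus the amount that $j$ pays for centers in $C'$. Then $\sum_{j\in N'}x_j\ge|C'|-|C'\cap W|=|C'\setminus W|$. Spread each $x_j$ evenly over $Q_j\setminus W$. Some $c\in C'\setminus W$ receives at least $1$, that is, the set $M=\{j\in N':c\in Q_j\}$ satisfies $\sum_{j\in M}x_j/f_j\ge1$.

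Let $j^*\in M$ minimize $f_j$ and write $f=f_{j^*}$, so that $\sum_{j\in M}x_j\ge f$. Let $i\in M$ maximize $d^q(i,C')$ and call this value $y$. All of $M$ is within distance $y$ of $c$, and $c$ is never chosen. Once all distances up to $y$ have been processed, $M$ thus holds a budget of less than $1$. By then, $M$ has paid more than $f-1$ for centers outside $C'$. So there are at least $f$ centers outside $C'$, each within distance $y$ of a member of $M$. The $q-f$ centers in $Q_{j^*}\cap W$ lie in $C'$ and are within distance $y$ of $j^*$. Every member of $M$ is within distance $2y$ of $i$. Hence $d^q(i,W)\le3y$, a contradiction.
\end{proof}

\subsection{A bound for all rules}

Knowing the distances cannot lower the factor much further. Let $\kappa\approx2.659$ be the real root of $x^3-2x^2-x-2$.

\begin{theorem}
\label{thm:uncond}
For every $q\ge2$, there is an instance on a tree in which, for every $\alpha<\kappa$, no outcome is both $\alpha$-proportionally fair and in the $\alpha$-$q$-core. For $q=2$, it has three agents and lies on the real line.
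\end{theorem}
\begin{proof}
Let $r=\frac{\kappa-1}2$. Since $\kappa(\kappa-1)^2=2\kappa+2$, we have
\[
1+2r=\kappa\qquad\text{and}\qquad r+1+\tfrac1\kappa=\kappa r .
\]
A middle agent $v_0$ is joined to two hubs by edges of length $r$. Each hub holds $q$ candidates and is joined to $q-1$ outer agents by edges of length $1$. Each outer agent is joined to a private candidate by an edge of length $\frac1\kappa$; see Figure~\ref{fig:examples} (right). Let $k=n=2q-1$, so that the quota is $1$.

Let $W$ be $\alpha$-proportionally fair. An outer agent is at distance at least $1>\frac\alpha\kappa$ from every candidate other than its private one. So $W$ contains all $2q-2$ private candidates. Only one center remains, and hence one hub $h$ holds no center. Let $C'$ be the $q$ candidates at $h$, and let $N'$ consist of $v_0$ and the $q-1$ outer agents at $h$.

At most one center is closer to $v_0$ than $r+1+\frac1\kappa$. As $q\ge2$, we get $d^q(v_0,W)\ge\kappa r=\kappa\,d^q(v_0,C')$. For an outer agent $v\in N'$, the only centers closer than $1+2r$ are the $q-1$ private candidates on its side of the tree. So $d^q(v,W)\ge\kappa=\kappa\,d^q(v,C')$. Thus $W$ is not in the $\alpha$-$q$-core.
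\end{proof}

\section{Conclusion and future work}

For deviations to one center, the worst-case guarantees of mJR cannot be improved by any symmetric sound axiom, and we determined them exactly for proportional fairness and the transferable core. Theorem~\ref{thm:comparison} removes both assumptions for groups of size $\frac nk$. We do not know whether they can be removed for larger groups. Our constructions also use agents that are not candidates, so they say nothing about the case $N\subseteq C$.

The optimal factor for proportional fairness still lies between $2.1508$ and $1+\sqrt2$, and lowering the upper bound requires a rule that is not comparison-based. For the $q$-core with all $q$ at once, two gaps remain. Among all rules, the optimal factor lies between $\kappa\approx2.659$ and $3$. Among metric axioms, it lies between $3$ and $5$. The proof of Proposition~\ref{prop:ea} follows one system of payments through all radii, and it is open whether an axiom that sees one radius at a time can give the same guarantee.

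\begin{thebibliography}{99}

\bibitem[Anshelevich and Zhu(2019)]{AZ19}
E.~Anshelevich and W.~Zhu. Tradeoffs between information and ordinal approximation for bipartite matching. \emph{Theory of Computing Systems}, 63, 2019.

\bibitem[Aziz and Lee(2020)]{AL20}
H.~Aziz and B.~E. Lee. The expanding approvals rule: improving proportional representation and monotonicity. \emph{Social Choice and Welfare}, 54:1--45, 2020.

\bibitem[Aziz et~al.(2017)]{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh. Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem[Aziz et~al.(2024)]{ALMV24}
H.~Aziz, B.~E. Lee, S.~Morota Chu, and J.~Vollen. Proportionally representative clustering. In \emph{WINE}, pages 155--171, 2024.

\bibitem[Brill and Peters(2023)]{BP23}
M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for multiwinner voting. In \emph{ACM-EC}, page 301, 2023.

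\bibitem[Chen et~al.(2019)]{CFL19}
X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In \emph{ICML}, pages 1032--1041, 2019.

\bibitem[Cookson et~al.(2026a)]{CDO26a}
B.~Cookson, E.~Deltl, and Y.~Oh. Improved lower bounds for proportionally fair clustering. arXiv:2606.07285, 2026.

\bibitem[Cookson et~al.(2026b)]{CDO26b}
B.~Cookson, E.~Deltl, and Y.~Oh. Optimally selecting representative agents from a metric space. arXiv:2608.29097, 2026.

\bibitem[Ebadian and Micha(2025)]{EM25}
S.~Ebadian and E.~Micha. Boosting sortition via proportional representation. In \emph{AAMAS}, pages 667--675, 2025.

\bibitem[He et~al.(2026)]{HVE26}
Y.~He, J.~Vollen, and E.~Elkind. Check, please: Verifiably fair clustering. arXiv:2605.12317, 2026.

\bibitem[Jiang et~al.(2020)]{JMW20}
Z.~Jiang, K.~Munagala, and K.~Wang. Approximately stable committee selection. In \emph{STOC}, pages 463--472, 2020.

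\bibitem[Jung et~al.(2020)]{JKL20}
C.~Jung, S.~Kannan, and N.~Lutz. Service in your neighborhood: Fairness in center location. In \emph{FORC}, pages 5:1--5:15, 2020.

\bibitem[Kalayc{\i} et~al.(2024)]{KKK24}
Y.~H. Kalayc{\i}, D.~Kempe, and V.~Kher. Proportional representation in metric spaces and low-distortion committee selection. In \emph{AAAI}, pages 9815--9823, 2024.

\bibitem[Kalayc{\i} et~al.(2025)]{KLK25}
Y.~H. Kalayc{\i}, J.~Liu, and D.~Kempe. Full proportional justified representation. In \emph{AAMAS}, 2025.

\bibitem[Kellerhals and Peters(2024)]{KP24}
L.~Kellerhals and J.~Peters. Proportional fairness in clustering: A social choice perspective. In \emph{NeurIPS}, pages 111299--111317, 2024. arXiv:2310.18162.

\bibitem[Kellerhals and Peters(2026)]{KP26}
L.~Kellerhals and J.~Peters. Proportional clustering, the $\beta$-plurality problem, and metric distortion. \emph{Operations Research Letters}, 67:107460, 2026.

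\bibitem[Li et~al.(2021)]{LLS21}
B.~Li, L.~Li, A.~Sun, C.~Wang, and Y.~Wang. Approximate group fairness for clustering. In \emph{ICML}, pages 6381--6391, 2021.

\bibitem[Peters and Skowron(2020)]{PS20}
D.~Peters and P.~Skowron. Proportionality and the limits of welfarism. In \emph{ACM-EC}, pages 793--794, 2020.

\end{thebibliography}
\end{document}
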